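# Shape Restricted Regression Based on Few Linear Inequalities: Exact Limits in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Shape restricted regression is often carried out by placing linear inequalities on the coefficients of a basis expansion, so that fitting is a quadratic program. For the multivariate Bernstein sieve, the number $R$ of inequalities is exponential in the number $d$ of predictors. This article asks what the best sieve with a given $R$ can achieve when any basis and any number of auxiliary variables are allowed. We consider independent uniform predictors and single-index regression functions with a fixed link $h$ of at most exponential growth and with nonnegative, uniformly small weights. We find the limit, as $d\to\infty$, of the optimal squared $L_2$ approximation error in the worst case over the weights. For monotone regression, (i) if $d\le R=e^{o(\sqrt d)}$, the limit is the error of linear regression; (ii) if $\sqrt d\ll\log R\ll d$, it is the squared Gaussian distance from $h$ to the functions whose derivative is a positive combination of exponentials; and (iii) if $\log R\gg d$, it is zero. Analogues of all three statements hold for nonnegativity, and analogues of the last two hold for joint convexity. In particular, for a logistic or probit link, no monotone sieve with $e^{o(d)}$ inequalities improves on linear regression in this worst-case limit.

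**Key Words:** Bernstein Polynomial, Extension Complexity, Method of Sieves, Quadratic Programming, Shape Restricted Regression.

## 1 Introduction

A regression function is often known to be nonnegative, monotone or convex although no parametric form is available. One way to use this knowledge is to expand the function in a basis and guarantee the shape through linear inequalities on the coefficients. With one predictor, Bernstein polynomials (Chang et al. 2007) and regression splines (Meyer 2008) need about one inequality per coefficient.

Wang and Ghosh (2011) developed this approach for several predictors. With $d$ predictors and polynomial order $N$, their monotone sieve has $dN(N+1)^{d-1}$ inequalities. They note that additive and partially additive models are much smaller, and that joint convexity falls outside their linear scheme. These remarks raise a question. Is the exponential count an artifact of the tensor-product basis, or does every linearly restricted sieve need it, even for simple regression functions?

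Some models do admit short descriptions. Grabisch and Labreuche (2016) proved that a monotone function on a grid with only pairwise interactions is a sum of monotone terms in at most two variables. A number of inequalities quadratic in $d$ then suffices. Monotonicity is also imposed term by term in lattice ensembles (Canini et al. 2016). Curmei and Hall (2020) use semidefinite restrictions instead of linear ones. Lower bounds are known for monotone neural networks (Mikulincer and Reichman 2022) and for recovering monotone functions from their values (Kunsch 2018), but these do not concern general linear restrictions.

Lower bounds for general linear restrictions come from optimization, starting with Yannakakis (1991). They have been extended to approximate formulations by Braun et al. (2015), Chan et al. (2016) and Kothari, Meka and Raghavendra (2017); see also the recent preprint arXiv:2612.35578. Closest to our setting, Fawzi (2018) showed that constant-factor polyhedral approximations of the $d\times d$ semidefinite cone of trace-one matrices need $e^{c\sqrt d}$ inequalities. To our knowledge, this literature neither bounds the regression error of an arbitrary shape restricted sieve nor identifies the functions that a sieve of given size can approximate.

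In this article, we do both for single-index functions of independent uniform predictors. For nonnegativity and monotonicity we determine the limiting error exactly, outside two transition windows at $\log R\asymp\sqrt d$ and $\log R\asymp d$. For joint convexity we determine it above the first window and outside the second. Throughout the range $\sqrt d\ll\log R\ll d$, the attainable links form a single cone generated by exponentials.

Several ingredients are borrowed. The factorization of inequalities is due to Yannakakis (1991), and its analysis by information goes back to Braverman and Moitra (2013). Lemma 3.2 is a relative entropy version of a projection theorem of Chakrabarti and Regev (2012), and uses their Gram–Schmidt argument. Our choice of weights resembles the pattern matrices of Sherstov (2011), and Lemma 3.3 uses Maurey's sampling method (Pisier 1981).

Section 2 defines the sieves and the approximation problem. Section 3 gives the limit theorem, Section 4 evaluates it for common links, and Section 5 lists what remains open. The proofs of the results in Section 3 are in the Appendix.

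## 2 Modelling Shape Restrictions Using Linear Inequalities

Consider the model $Y=m(\mathbf X)+\varepsilon$, where $\mathbf X$ is uniform on $[0,1]^d$ and $\mathbf E(\varepsilon\mid\mathbf X)=0$. Write $\|\cdot\|$ for the $L_2$ norm on the cube, and put $\xi_j=\sqrt3(2X_j-1)$. The $\xi_j$ are independent, with mean zero and variance one.

Let $\mathcal F^{(r)}$ be the class of bounded Borel functions on $[0,1]^d$ that are

- nonnegative, if $r=0$;
- nondecreasing in each coordinate, if $r=1$;
- jointly convex, if $r=2$.

We say that such functions have *shape $r$*, and use the same term for functions on $\mathbb R$.

### 2.1 Polyhedral Sieves

A *polyhedral sieve of size $R$* is a set

$$
\mathcal K=\Big\{\sum_{i=1}^p\beta_ib_i:\ \mathbf A\boldsymbol\beta\ge\mathbf 0\Big\}\subset\mathcal F^{(r)},\tag{2.1}
$$

where the $b_i$ are bounded Borel functions and $\mathbf A$ has at most $R$ rows. There is no restriction on $p$, on the rank of $\mathbf A$, or on linear dependence among the $b_i$.

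(i) *Bernstein sieves.* The sieves of Wang and Ghosh (2011) have size $(N+1)^d$ for $r=0$ and $dN(N+1)^{d-1}$ for $r=1$. We omit their bound on $\sum|\beta_{\mathbf k}|$, which only makes the sieve smaller.

(ii) *Partially additive sieves.* Take one monotone Bernstein term of order $N$ for each set of $q$ predictors. The size is at most $\binom dq q(N+1)^q$. This is $e^{o(d)}$ if $N$ is fixed and $q=o(d)$.

(iii) *Auxiliary variables and equations.* Auxiliary variables correspond to $b_i=0$. Homogeneous linear equations cost no rows, since they can be eliminated. A feasible system $\mathbf A\boldsymbol\beta\ge\mathbf c$ is contained in the system $\mathbf A\boldsymbol\beta\ge\beta_0\mathbf c$, $\beta_0\ge0$. The latter has one more row and still guarantees the shape.

(iv) *Selection among sieves.* The union of $M$ sieves of size $R$ is contained in their sum, which has size $MR$.

### 2.2 The Approximation Problem

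Call $f:\mathbb R\to\mathbb R$ *regular* if it is Borel, almost everywhere continuous, and satisfies $|f(w)|\le Ce^{C|w|}$ for some $C$. Fix a regular link $h$ of shape $r$, and define

$$
\mathcal A_d=\{a\in[0,\infty)^d:\ |a|=1,\ \max_ja_j\le d^{-1/4}\},\qquad m_a=h(a\cdot\xi).
$$

Every $m_a$ belongs to $\mathcal F^{(r)}$. We study

$$
\Delta_d(h,R)=\inf_{\mathcal K}\ \sup_{a\in\mathcal A_d}\ \inf_{g\in\mathcal K}\|g-m_a\|^2,\tag{2.2}
$$

where $\mathcal K$ ranges over the polyhedral sieves of size $R$ in $\mathcal F^{(r)}$. The sieve may depend on $h$, but not on $a$.

### 2.3 The Limiting Classes of Links

Let $\gamma$ be the standard normal law. Let $H_k$ be the monic Hermite polynomials, so that $\|H_k\|_\gamma^2=k!$ in $L_2(\gamma)$. For complex $z$ and real $\lambda$, put

$$
e_z(w)=e^{zw-z^2/2}=\sum_{k\ge0}\frac{z^k}{k!}H_k(w),\qquad
f_{r,\lambda}=\sum_{k\ge0}\frac{\lambda^k}{(k+r)!}H_{k+r}.
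$$

The $r$th derivative of $f_{r,\lambda}$ is $e_\lambda$, and the map $\lambda\mapsto f_{r,\lambda}$ is continuous into $L_2(\gamma)$.

Let $\mathcal E_r$ be the closed convex cone in $L_2(\gamma)$ generated by all the $f_{r,\lambda}$ and all polynomials of degree less than $r$. Thus $\mathcal E_r$ is the closure of the functions whose $r$th derivative is a nonnegative combination of exponentials. Let $\mathcal P_r$ be the subcone in which only $\lambda=0$ is used. It consists of the nonnegative constants for $r=0$, and of the nondecreasing affine functions for $r=1$. Distances to these cones are taken in $L_2(\gamma)$.

## 3 Asymptotic Properties

We begin with two elementary properties. For $a\in\mathbb R^d$ and complex $z$, put

$$
P_z^a=\prod_{j=1}^d(1+za_j\xi_j).
$$

If $|a|=1$, then $\|P_z^a\|^2=\prod_j(1+|z|^2a_j^2)\le e^{|z|^2}$.

**Property 3.1.** *Let $\psi\in L_2(\gamma)$. Suppose that a finite measure $\pi$ on $\mathbb R$ satisfies $\langle\psi,H_{k+r}\rangle_\gamma=\int\lambda^k\,d\pi$ for all $k\ge0$. Then $\psi\in\mathcal E_r$.*

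**Property 3.2.** *(a) Let $W_d$ converge in law to $\gamma$, and let $W_d-W_d'\to0$ in probability. Suppose that $\sup_d\mathbf E(e^{c|W_d|}+e^{c|W_d'|})<\infty$ for every $c$. Then, for every regular $f$,*

$$
\mathbf Ef(W_d)^2\to\|f\|_\gamma^2,\qquad \mathbf E\{f(W_d)-f(W_d')\}^2\to0 .
$$

*The conditions on $W_d$ hold for $W_d=a\cdot\xi$, along any sequence $a\in\mathcal A_d$.*

*(b) For each complex $z$, $\sup_{a\in\mathcal A_d}\|P_z^a-e_z(a\cdot\xi)\|\to0$.*

The first lemma concerns a quantity that plays the role of the $r$th derivative of a sieve member in the direction $a$. It shows that this quantity is a short sum of nonnegative products. Put $\delta_0=\delta_1=\log d$ and $\delta_2=2d^{3/4}\log(d+1)$.

**Lemma 3.1.** *Let $\mathcal K\subset\mathcal F^{(r)}$ have size $R$. For each $J$ in a finite set, let $g_J\in\mathcal K$, and let $a(J)$ have $\kappa$ entries equal to $\kappa^{-1/2}$ and all other entries zero. Then there are functions*

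$$
q_J(\mathbf x)=\sum_{\omega\in\Omega}u_\omega(J)v_\omega(\mathbf x),\qquad u_\omega,v_\omega\ge0,\qquad\log|\Omega|\le\log R+\delta_r,\tag{3.1}
$$

*with $v_\omega$ Borel, such that $\|q_J\|\le C\|g_J\|$ and, for every complex $z$,*

$$
\Big|\mathbf E\big[q_JP_z^{a(J)}\big]-\frac{d^r}{dz^r}\mathbf E\big[g_JP_{z/2}^{a(J)}\big]\Big|\le C\kappa^{-1/4}e^{|z|^2/2}\|g_J\|.\tag{3.2}
$$

*The expectations are over $\mathbf X$, and $C$ is an absolute constant.*

The next lemma shows that, under a product law of small relative entropy, an inner product is approximately a normal variable plus an independent shift. We write KL for relative entropy and $\gamma_D$ for the standard normal law on $\mathbb R^D$.

**Lemma 3.2.** *Let $U$ be a law on the sphere of radius $\sigma\le1$ in $\mathbb R^D$, and suppose that for some $s>0$,*

$$
\int e^{y\cdot\zeta}\,U(d\zeta)\le e^{|y|^2/(2s)}\quad\text{for all }y .
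$$

*Let $\zeta\sim\mu$ and $G\sim\nu$ be independent, where $\mathrm{KL}(\mu\|U)+\mathrm{KL}(\nu\|\gamma_D)\le t$. For each integer $1\le k\le D$ there is a real random variable $V$ with $\mathbf E|V|\le(4t+2k)/\sqrt s$ such that, for all real $\theta$,*

$$
\big|\mathbf Ee^{i\theta\zeta\cdot G}-e^{-\sigma^2\theta^2/2}\,\mathbf Ee^{i\theta V}\big|\le\sqrt{2t/k}+\theta^2(2t+k)/s .\tag{3.3}
$$

The last lemma supplies the matching construction.

**Lemma 3.3.** *Let $\lambda\ne0$ and $\epsilon>0$. There are a constant $C$ and a number $\theta$ with the sign of $\lambda$ for which the following holds. For all large $d$, there is a family $\mathcal S$ of at most $e^{C\sqrt d}$ subsets of $\{1,\dots,d\}$ such that every $e_\lambda(a\cdot\xi)$, $a\in\mathcal A_d$, is within $\epsilon$ in $L_2$ of a nonnegative combination of the functions*

$$
\exp\Big(\theta\sum_{j\in S}\xi_j\Big),\qquad S\in\mathcal S .
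$$

These results lead to the main theorem.

**Theorem 3.1.** *Let $r\in\{0,1,2\}$, and let $h$ be a regular link of shape $r$. Let $d\to\infty$, with $R=R_d$.*

*(a) If $r\le1$, $R\ge d$ and $\log R=o(\sqrt d)$, then*

$$
\Delta_d(h,R)\to\operatorname{dist}^2(h,\mathcal P_r).
$$

*(b) If $\log R/\sqrt d\to\infty$ and $\log R=o(d)$, then*

$$
\Delta_d(h,R)\to\operatorname{dist}^2(h,\mathcal E_r).
$$

*(c) If $\log R/d\to\infty$, then $\Delta_d(h,R)\to0$. For $r\le1$, the worst-case error of the full Bernstein sieve tends to zero for any sequence of orders $N\to\infty$.*

*Proof.* The lower bounds combine Lemmas 3.1 and 3.2, and the upper bound in (b) uses Lemma 3.3. See Appendix A.6. $\square$

Since $\Delta_d$ is nonincreasing in $R$, the limit in (b) is a lower bound whenever $\log R=o(d)$. Together with Section 2.1(iv), this gives a statistical consequence.

**Corollary 3.1.** *Let $h$ be as in Theorem 3.1. Let $\hat m$ be any estimator, based on any number of observations, that takes its values in one of $M$ polyhedral sieves of size $R$ in $\mathcal F^{(r)}$. Suppose the sieves are fixed before the data are seen and $\log(MR)=o(d)$. Then*

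$$
\liminf_{d\to\infty}\ \sup_{a\in\mathcal A_d}\mathbf E\|\hat m-m_a\|^2\ge\operatorname{dist}^2(h,\mathcal E_r).
$$

The corollary covers cross-validation of the order or of the interaction terms, provided the candidates have total size $e^{o(d)}$. For $r\le1$ and $h\notin\mathcal E_r$, the full Bernstein sieve is therefore close to the smallest possible. A vanishing error requires $\log R$ to be at least of order $d$, and $d\log N$ suffices however slowly $N$ grows.

## 4 Illustrative Examples

An element $f$ of a closed convex cone is the projection of $h$ if $h-f$ is orthogonal to $f$ and has nonpositive inner product with every generator. This criterion gives the limits explicitly for many links.

### 4.1 Sigmoid and Hinge Links

**Corollary 4.1.** *Let $h$ be as in Theorem 3.1. Suppose that its $r$th distributional derivative is a measure that is symmetric and unimodal about zero, an atom at zero being allowed. Then*

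$$
\operatorname{dist}^2(h,\mathcal E_r)=\sum_{k>r}\langle h,H_k\rangle_\gamma^2/k! .
$$

*In particular, if $r=1$ and $d\le R=e^{o(d)}$, then $\Delta_d(h,R)$ converges to the limiting error of linear regression.*

*Proof.* Put $\tilde h(\lambda)=\int h(w+\lambda)\,d\gamma(w)=\sum_k\langle h,H_k\rangle_\gamma\lambda^k/k!$. The measure $h^{(r)}$ is a mixture of uniform laws on symmetric intervals, including possibly a point mass at zero. The normal probability of an interval of given length is largest when the interval is centered. Hence $\tilde h^{(r)}(\lambda)\le\tilde h^{(r)}(0)$ for all $\lambda$.

Let $f$ be the Hermite expansion of $h$ truncated at degree $r$. Then $f\in\mathcal P_r$, and $h-f$ is orthogonal to all polynomials of degree at most $r$. By Taylor's formula, $r!\langle h,f_{r,\lambda}\rangle_\gamma$ is an average of values of $\tilde h^{(r)}$. Also $r!\langle f,f_{r,\lambda}\rangle_\gamma=\tilde h^{(r)}(0)$. Hence $\langle h-f,f_{r,\lambda}\rangle_\gamma\le0$, and $f$ is the projection. The last assertion follows from parts (a) and (b) of Theorem 3.1 and monotonicity in $R$. $\square$

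For $r=1$, the corollary applies to the logistic, probit and step links. For $r=2$, it applies to $|w|$, $\max(w,0)$ and $\log(1+e^w)$, whose best approximations in $\mathcal E_2$ are quadratic.

### 4.2 Three-Way Interactions

Take $r=1$ and $h(w)=w^3=H_3+3H_1$. Each $m_a$ is then a cubic polynomial, so it has no interaction of order higher than three.

Put $\varsigma(y)=\sinh(y)/y$. Let $u>0$ maximize $(3+u)^2/\varsigma(u)$, and set

$$
c=\frac{3+u}{\varsigma(u)},\qquad f=\frac c2\big(f_{1,\sqrt u}+f_{1,-\sqrt u}\big).
$$

Both $h$ and $f$ have mean zero, and

$$
\langle h-f,f_{1,\lambda}\rangle_\gamma=3+\lambda^2-c\,\varsigma(\lambda\sqrt u).
$$

The right side is concave in $\lambda^2$. By the choice of $c$ and $u$, it vanishes together with its derivative at $\lambda^2=u$. It is therefore nonpositive, and $f$ is the projection. Consequently

$$
\operatorname{dist}^2(w^3,\mathcal E_1)=15-\max_{u>0}\frac{u(3+u)^2}{\sinh u}\approx0.734 .
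$$

Thus the short description that Grabisch and Labreuche (2016) found for pairwise interactions has no counterpart of size $e^{o(d)}$ for three-way interactions, even approximately.

Table 1 collects some limits. The link $e^w$ shows that the first transition can take the error from a positive value to zero.

**Table 1:** Limits of $\Delta_d(h,R)$. Here $\Phi$ is the normal distribution function, $c>0$ and $\rho=c^2/(1+c^2)$.

| $r$ | $h(w)$ | Variance of $h$ | Regime (a) | Regime (b) |
|---|---|---|---|---|
| 1 | $\Phi(cw)$ | $\frac{\arcsin\rho}{2\pi}$ | $\frac{\arcsin\rho-\rho}{2\pi}$ | $\frac{\arcsin\rho-\rho}{2\pi}$ |
| 1 | $\operatorname{sign}w$ | $1$ | $1-2/\pi$ | $1-2/\pi$ |
| 1 | $w^3$ | $15$ | $6$ | $\approx0.734$ |
| 1 | $e^w$ | $e^2-e$ | $e^2-2e$ | $0$ |
| 2 | $\lvert w\rvert$ | $1-2/\pi$ | not determined | $1-3/\pi$ |

### 4.3 Comparison with Semidefinite Restrictions

The obstruction comes from the linearity of the restrictions. To see this, let $h$ be regular and nondecreasing, and fix $\epsilon>0$.

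First approximate $h$ in $L_2(\gamma)$ by a nondecreasing Lipschitz function $h_1$. Then approximate $\sqrt{h_1'}$ in $L_4(\gamma)$ by a polynomial $v$, of degree $k$ say, so that $v^2$ approximates $h_1'$ in $L_2(\gamma)$. By the Gaussian Poincaré inequality, these choices can be made so that an antiderivative $f$ of $v^2$ satisfies $\|f-h\|_\gamma<\epsilon$. Property 3.2 gives $\|f(a\cdot\xi)-m_a\|<\epsilon$ for all $a\in\mathcal A_d$ when $d$ is large.

Every partial derivative of $f(a\cdot\xi)$ is a square. The polynomials of degree at most $2k+1$ whose partial derivatives are sums of squares form a monotone sieve of the type studied by Curmei and Hall (2020). It is described by $d$ semidefinite restrictions of order $\binom{d+k}{k}$. Any fixed accuracy is therefore attainable with a semidefinite program of size polynomial in $d$.

## 5 Discussion

For the single-index functions considered here, a sieve defined by $e^{o(d)}$ linear inequalities cannot go beyond the cone $\mathcal E_r$ in the worst case. A size of $e^{O(\sqrt d)}$ already reaches any fixed link in that cone to any fixed accuracy. Within this range, a different basis or additional auxiliary variables bring no asymptotic gain.

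The results have several limitations. They concern uniform predictors and the worst case over the weights, and they give no rate of convergence in $d$. The upper bounds concern approximation error only. Corollary 3.1 does not cover a sieve constructed from the data outside a list of total size $e^{o(d)}$. We have not determined the limit when $\log R$ is of exact order $\sqrt d$ or $d$. For joint convexity with $\log R=O(\sqrt d)$, we have only the lower bound inherited from part (b).

## Appendix

## A Proofs

### A.1 Proof of Property 3.1

Put $M_k=\int|\lambda|^k\,d\pi$. For even $k$ we have $M_k=\langle\psi,H_{k+r}\rangle_\gamma$, so the sum of $M_k^2/(k+r)!$ over even $k$ is finite. For odd $k$, the Cauchy–Schwarz inequality gives

$$
\frac{M_k^2}{(k+r)!}\le\sqrt2\,\frac{M_{k-1}}{\sqrt{(k+r-1)!}}\,\frac{M_{k+1}}{\sqrt{(k+r+1)!}} .
$$

The sum over odd $k$ is therefore finite too.

The function $\int_{|\lambda|\le\Lambda}f_{r,\lambda}\,d\pi$ is a limit of Riemann sums, so it belongs to $\mathcal E_r$. Its inner product with $H_{k+r}$ is bounded in absolute value by $M_k$ and converges to $\langle\psi,H_{k+r}\rangle_\gamma$ as $\Lambda\to\infty$. By dominated convergence, this function converges in $L_2(\gamma)$ to $\psi$ minus a polynomial of degree less than $r$. $\square$

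### A.2 Proof of Property 3.2

(a) The pair $(W_d,W_d')$ converges in law to $(Z,Z)$, where $Z\sim\gamma$. The continuous mapping theorem applies because $f$ is almost everywhere continuous. The exponential moments give uniform integrability, and both limits follow. For $a\cdot\xi$, the conditions follow from Lindeberg's theorem and Hoeffding's lemma.

(b) Since $\sum_ja_j^3\le d^{-1/4}$, we have, uniformly in $a$,

$$
\mathbf E\big[\overline{P_z^a}\,e_z(a\cdot\xi)\big]=e^{-z^2/2}\prod_j\big\{1+(z^2/2+|z|^2)a_j^2+O(a_j^3)\big\}\to e^{|z|^2}.
$$

The same expansion shows that $\|P_z^a\|^2$ and $\|e_z(a\cdot\xi)\|^2$ both converge to $e^{|z|^2}$. Expanding the squared distance proves the claim. $\square$

### A.3 Proof of Lemma 3.1

*Operators.* Let $I_j$ integrate out the $j$th coordinate, and put $I_S=\prod_{j\in S}I_j$. Define

$$
T=\prod_j\tfrac12(1+I_j),\qquad D_jf=I_j(\xi_jf),\qquad D_a=\sum_ja_jD_j .
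$$

The operator $T$ is an average of the $I_S$, so it preserves each of the three shapes.

Write $f=\sum_kf_k$ for the orthogonal analysis of variance decomposition, in which $f_k$ collects the interactions of order $k$. Then

$$
Tf_k=2^{-k}f_k,\qquad\sum_j\|f-I_jf\|^2=\sum_kk\|f_k\|^2,\qquad\|D_jf\|\le\|f-I_jf\| .
$$

Hence, for $|a|=1$, the operator $D_a$ maps interactions of order $k$ to those of order $k-1$, with norm at most $\sqrt k$. In particular, $\|D_a^rTg\|\le\|g\|$ for $r\le2$.

Next, $\sum_ja_j\xi_jI_jP_z^a=\partial_zP_z^a$, so that $\mathbf E[(D_af)P_z^a]=\partial_z\mathbf E[fP_z^a]$. Also, $T$ is self-adjoint and $TP_z^a=P_{z/2}^a$. Therefore

$$
\mathbf E[(D_a^rTg)P_z^a]=\frac{d^r}{dz^r}\mathbf E[gP_{z/2}^a].
$$

It thus suffices to construct $q_J$ of the form (3.1) with

$$
\|q_J-D_{a(J)}^rTg_J\|\le C\kappa^{-1/4}\|g_J\|.\tag{A.1}
$$

*Factorization.* Let $\Lambda$ be a linear operator that maps bounded Borel functions to Borel functions and satisfies $\Lambda g\ge0$ pointwise for all $g\in\mathcal F^{(r)}$. For each $\mathbf x$, the functional $\boldsymbol\beta\mapsto\Lambda(\sum\beta_ib_i)(\mathbf x)$ is nonnegative on $\{\mathbf A\boldsymbol\beta\ge\mathbf0\}$. By Farkas' lemma, it equals $v(\mathbf x)^\top\mathbf A\boldsymbol\beta$ for some $v(\mathbf x)\ge\mathbf0$. By Carathéodory's theorem, linearly independent rows suffice. Choosing the first such set of rows that works makes $v$ Borel.

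If $\boldsymbol\beta_J$ is a feasible coefficient vector for $g_J$, we obtain

$$
\Lambda g_J(\mathbf x)=\sum_{i}(\mathbf A\boldsymbol\beta_J)_i\,v_i(\mathbf x),\tag{A.2}
$$

a sum of at most $R$ nonnegative products.

For $r=0$, take $q_J=Tg_J$ and apply (A.2) with $\Lambda=T$. For $r=1$, take $q_J=\sum_ja_j(J)D_jTg_J$ and apply (A.2) to each $D_jT$. Here $D_jf\ge0$ for nondecreasing $f$, because two nondecreasing functions of one variable have nonnegative covariance. In both cases the left side of (A.1) is zero.

*Convexity.* For $S\subset\{1,\dots,d\}$, define

$$
\ell_Sf=I_S\Big[f\Big\{\sum_{j\ne l\in S}\xi_j\xi_l+3\sum_{j\in S}(\xi_j^2-1)\Big\}\Big],
$$

where the first sum is over ordered pairs.

Put $\tau_j=(3-\xi_j^2)/2$, and take derivatives in the $\xi$ coordinates. The function $\tau_j$ vanishes at both endpoints, its derivative is $-\xi_j$, and the second derivative of $\tau_j^2$ is $3(\xi_j^2-1)$. For smooth convex $f$, integration by parts gives

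$$
\ell_Sf=I_S\Big[\sum_{j,l\in S}\tau_j\tau_l\,\partial_j\partial_lf\Big]\ge0 .
$$

With the coordinates outside $S$ fixed, a bounded convex function can be shrunk toward the center and mollified. The resulting smooth convex functions converge to it boundedly in the interior of the cube. Hence $\ell_Sf\ge0$ pointwise for all $f\in\mathcal F^{(2)}$.

Let $B$ be the support of $a=a(J)$, and put $p=\kappa^{-1/4}$. Let $\operatorname{pr}$ be the law of a random subset of $B$ that contains each element independently with probability $p$. Define

$$
q_J=\frac1{\kappa p^2}\sum_{S\subset B,\ |S|\le2p\kappa}\operatorname{pr}(S)\,\ell_STg_J .
$$

At most $(d+1)^{2d^{3/4}}$ sets $S$ occur as $J$ varies. Applying (A.2) to each $\ell_ST$ therefore gives (3.1).

It remains to check (A.1). We have $\|\ell_STg_J\|\le C\kappa^2\|g_J\|$ and $\operatorname{pr}(|S|>2p\kappa)\le e^{-p\kappa/3}$. Removing the restriction on $|S|$ thus changes $q_J$ by at most $C\kappa^{-1/4}\|g_J\|$ in norm.

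Put $T'=\prod_{j\in B}(1-p+pI_j)$ and $D_j'f=3I_j\{(\xi_j^2-1)f\}$. Since $D_j^2=0$, the unrestricted sum equals

$$
T'D_a^2Tg_J+\frac1{\kappa p}\,T'\sum_{j\in B}D_j'Tg_J .\tag{A.3}
$$

On interactions of order $k$, the operator $1-T'$ has norm at most $pk$. The first term of (A.3) therefore differs from $D_a^2Tg_J$ by at most $p\,(\sup_kk^22^{-k})\|g_J\|$.

Finally, $\|D_j'f\|\le C\|f-I_jf\|$, because $\xi_j^2-1$ has mean zero. By the Cauchy–Schwarz inequality, the second term of (A.3) has norm at most $C\|g_J\|/(p\sqrt\kappa)$. Both errors are at most $C\kappa^{-1/4}\|g_J\|$, which proves (A.1). $\square$

### A.4 Proof of Lemma 3.2

Let $\Pi$ be a fixed orthogonal projection of rank at most $k$. Suppose that a random vector $Y$ satisfies $\mathbf Ee^{y\cdot Y}\le e^{|y|^2/2}$ for all $y$. With an independent $Z\sim\gamma_D$,

$$
\mathbf Ee^{|\Pi Y|^2/4}=\mathbf Ee^{\Pi Z\cdot Y/\sqrt2}\le\mathbf Ee^{|\Pi Z|^2/4}\le2^{k/2}.
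$$

This applies to $\sqrt s\,\zeta$ under $U$ and to $G$ under $\gamma_D$. The inequality $\int F\,d\mu\le\mathrm{KL}(\mu\|U)+\log\int e^F\,dU$, and its analogue for $\nu$, then give

$$
s\,\mathbf E_\mu|\Pi\zeta|^2\le4t+2k,\qquad\mathbf E_\nu|\Pi G|^2\le4t+2k.\tag{A.4}
$$

Draw $\zeta_1,\dots,\zeta_k$ independently from $\mu$, and independently of $G$. The Gram–Schmidt procedure produces orthonormal vectors $n_1,\dots,n_k$, where $n_j$ depends only on $\zeta_1,\dots,\zeta_j$, such that

$$
\zeta_j=\Pi_j\zeta_j+\sigma_jn_j,\qquad\sigma_j^2=\sigma^2-|\Pi_j\zeta_j|^2 .
$$

Here $\Pi_j$ is the projection onto the span of $n_1,\dots,n_{j-1}$. If $\sigma_j=0$, we choose $n_j$ orthogonal to the earlier vectors by a fixed measurable rule.

Put $G_j=n_j\cdot G$ and $V_j=\Pi_j\zeta_j\cdot\Pi_jG$, so that

$$
\zeta_j\cdot G=V_j+\sigma_jG_j .
$$

Let $\mathcal G_j$ be the $\sigma$-field generated by $\zeta_1,\dots,\zeta_k$ and $G_1,\dots,G_{j-1}$. Both $V_j$ and $\sigma_j$ are $\mathcal G_j$-measurable. Let $K_j$ be the relative entropy, with respect to $\gamma$, of the conditional law of $G_j$ given $\mathcal G_j$.

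Given $\zeta_1,\dots,\zeta_k$, the vector $(G_1,\dots,G_k)$ is an orthogonal projection of $G$. The chain rule therefore gives $\sum_j\mathbf EK_j\le t$. By Pinsker's inequality,

$$
\big|\mathbf E(e^{i\theta\sigma_jG_j}\mid\mathcal G_j)-e^{-\sigma^2\theta^2/2}\big|\le\sqrt{2K_j}+\tfrac12\theta^2|\Pi_j\zeta_j|^2 .\tag{A.5}
$$

The projection $\Pi_j$ is independent of $(\zeta_j,G)$, so (A.4) applies to it. In particular, $\mathbf E|V_j|\le(4t+2k)/\sqrt s$ by the Cauchy–Schwarz inequality.

Let $V$ be $V_j$ with $j$ chosen uniformly from $\{1,\dots,k\}$. Each $\zeta_j\cdot G$ has the law of $\zeta\cdot G$. Multiplying the difference in (A.5) by $e^{i\theta V_j}$, taking expectations and averaging over $j$ proves (3.3). $\square$

### A.5 Proof of Lemma 3.3

For $\theta$ with the sign of $\lambda$, put

$$
\varphi_j=e^{\theta\xi_j}/\mathbf Ee^{\theta\xi_j},\qquad\eta_j=(\varphi_j-1)/\theta,\qquad\tilde P^a=\prod_j(1+\lambda a_j\eta_j).
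$$

The $\eta_j$ have mean zero, and $\eta_j\to\xi_j$ in $L_2$ as $\theta\to0$. For fixed $\theta$, uniformly in $a\in\mathcal A_d$,

$$
\|\tilde P^a-P_\lambda^a\|^2\to e^{\lambda^2\mathbf E\eta_1^2}+e^{\lambda^2}-2e^{\lambda^2\mathbf E\xi_1\eta_1}.
$$

By Property 3.2(b), we can fix $\theta$ so that $\|\tilde P^a-e_\lambda(a\cdot\xi)\|\le\epsilon/3$ for all $a\in\mathcal A_d$ and all large $d$.

For large $d$, the numbers $p_j=\lambda a_j/\theta$ lie in $[0,1]$. Let $\operatorname{pr}_a$ be the law of a random set that contains each $j$ independently with probability $p_j$. Then

$$
\tilde P^a=\prod_j(1-p_j+p_j\varphi_j)=\sum_S\operatorname{pr}_a(S)F_S,\qquad F_S=\prod_{j\in S}\varphi_j .
$$

Draw a batch of independent sets $S_1,\dots,S_M$ from the law $\operatorname{pr}_0$ in which every inclusion probability is $p_0=d^{-1/2}$. The nonnegative combination

$$
\hat P^a=\frac1M\sum_{i=1}^M\frac{\operatorname{pr}_a(S_i)}{\operatorname{pr}_0(S_i)}F_{S_i}
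$$

is unbiased for $\tilde P^a$. For $d\ge4$, its expected squared error is at most

$$
\frac1M\prod_j\Big\{\frac{(1-p_j)^2}{1-p_0}+\frac{p_j^2\,\mathbf E\varphi_1^2}{p_0}\Big\}
\le\frac1M\exp\Big\{\Big(2+\frac{\lambda^2}{\theta^2}\mathbf E\varphi_1^2\Big)\sqrt d\Big\}.
$$

Take $M=\lceil e^{C'\sqrt d}\rceil$ with $C'$ large. For each fixed $a$, Markov's inequality shows that the batch gives an error of at most $\epsilon/3$ with probability at least $1/2$.

The set $\mathcal A_d$ contains a $1/d$-net with at most $(2d+1)^d$ points. Draw $d^2$ independent batches. The probability that all of them fail at some point of the net is at most $(2d+1)^d2^{-d^2}$, which is less than one for large $d$. Let $\mathcal S$ be the union of the batches for a successful draw.

By Property 3.2(a), replacing $a$ by a nearest point of the net changes $e_\lambda(a\cdot\xi)$ by $o(1)$ in $L_2$, uniformly in $a$. This completes the proof. $\square$

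### A.6 Proof of Theorem 3.1

We first prove the lower bounds in (a) and (b), and then the upper bounds.

*Step 1: Choice of weights.* Put $t_0=\log R+\delta_r$. Then $t_0=o(\sqrt d)$ in case (a), and $t_0=o(d)$ in case (b). For an integer $L$, put $s=\lfloor d/L^2\rfloor$ and $\kappa=sL$. Let $L\to\infty$ so slowly that $\kappa\ge\sqrt d$ and

$$
t_0=o(\sqrt s)\ \text{ in case (a)},\qquad t_0=o(s)\ \text{ in case (b)}.
$$

Form $sL$ disjoint blocks of $L$ coordinates each, labelled $(i,l)$ with $i\le s$ and $l\le L$. Let $J=(J_1,\dots,J_s)$ be uniform on $\{1,\dots,L\}^s$ and independent of $\mathbf X$. Let $a(J)$ equal $\kappa^{-1/2}$ on the blocks $(i,J_i)$ and zero elsewhere. Then $a(J)\in\mathcal A_d$. Denote the law of $(J,\mathbf X)$ by $\mathbb P$. From now on, expectations and norms include the average over $J$.

Let $\Sigma_{il}$ be $L^{-1/2}$ times the sum of the $\xi_j$ in block $(i,l)$, and let $F_L$ be its distribution function. The variables $G_{il}=\Phi^{-1}(F_L(\Sigma_{il}))$ are independent and standard normal. The central limit theorem, together with equality of second moments, gives $\mathbf E(\Sigma_{il}-G_{il})^2\to0$.

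Let $\alpha(J)\in\mathbb R^{sL}$ have entries $s^{-1/2}$ at the positions $(i,J_i)$ and zero elsewhere. Put $W=\alpha(J)\cdot G$. Then $W\sim\gamma$, and

$$
\mathbf E\{a(J)\cdot\xi-W\}^2=\mathbf E(\Sigma_{11}-G_{11})^2\to0 .
$$

By Property 3.2, for every complex $z$,

$$
\|m_{a(J)}-h(W)\|\to0,\qquad\|P_z^{a(J)}-e_z(W)\|\to0.\tag{A.6}
$$

*Step 2: The limiting link.* Suppose that $\liminf\Delta_d(h,R)<b<\infty$. Along a subsequence, there are sieves of size $R$ with members $g_J$ such that $\|g_J-m_{a(J)}\|^2\le b$ for each value of $J$. The norms of the $g_J$ are then uniformly bounded.

Define $\psi_d(W)=\mathbf E\{g_J(\mathbf X)\mid W\}$. Along a further subsequence, $\psi_d$ converges weakly in $L_2(\gamma)$ to some $\psi$. Jensen's inequality, (A.6) and weak lower semicontinuity give

$$
\|\psi-h\|_\gamma^2\le b .
$$

It remains to show that $\psi\in\mathcal P_r$ in case (a) and $\psi\in\mathcal E_r$ in case (b).

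The entire functions $\Psi_d(z)=\mathbf E[g_JP_z^{a(J)}]$ are locally uniformly bounded. By (A.6), they converge pointwise to

$$
\Psi(z)=\int\psi e_z\,d\gamma=\sum_k\langle\psi,H_k\rangle_\gamma\,z^k/k! .
$$

By Vitali's theorem, their derivatives converge too. Take $q=q_J(\mathbf X)$ from Lemma 3.1. Its norm is bounded, so (3.2) and (A.6) give, for every real $\theta$,

$$
\mathbf E[qe^{i\theta W}]\to2^{-r}e^{-\theta^2/2}\,\Psi^{(r)}(i\theta/2).\tag{A.7}
$$

In particular, $\mathbf Eq\to2^{-r}\Psi^{(r)}(0)\ge0$. If this limit is zero, then (A.7) and $q\ge0$ force $\Psi^{(r)}\equiv0$. In that case $\psi$ is a polynomial of degree less than $r$, or zero if $r=0$, and we are done. We may therefore assume that $\Psi^{(r)}(0)>0$.

*Step 3: A mixture of product laws.* Let $\mathbb Q$ have density $\bar q=q/\mathbf Eq$ with respect to $\mathbb P$. Then $\mathbf E\bar q^2=O(1)$.

After null terms are discarded, (3.1) expresses $\mathbb Q$ as a mixture $\sum_\omega w_\omega\,\mu_\omega\times\nu_\omega$, where $\mu_\omega$ is a law for $J$ and $\nu_\omega$ is a law for $\mathbf X$. The density of $\mu_\omega\times\nu_\omega$ is at most $\bar q/w_\omega$. Hence

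$$
\sum_\omega w_\omega\mathrm{KL}(\mu_\omega\times\nu_\omega\|\mathbb P)
\le\sum_\omega w_\omega\log\frac1{w_\omega}+\mathbf E_{\mathbb Q}\log\bar q
\le t_0+\log\mathbf E\bar q^2=:t .\tag{A.8}
$$

Put $\bar\alpha=\mathbf E\alpha(J)$ and $\zeta=\alpha(J)-\bar\alpha$. Then $|\bar\alpha|^2=1/L$ and $|\zeta|^2=1-1/L$. Under $\mathbb P$,

$$
y\cdot\zeta=s^{-1/2}\sum_{i=1}^s(y_{iJ_i}-\bar y_i),
$$

where $\bar y_i$ is the average of $y_{i1},\dots,y_{iL}$. The $i$th summand has squared range at most $2\sum_ly_{il}^2$. Hoeffding's lemma gives $\mathbf Ee^{y\cdot\zeta}\le e^{|y|^2/(4s)}$.

Passing from $(J,\mathbf X)$ to $(\zeta,G)$ cannot increase relative entropy, so Lemma 3.2 applies to each component of $\mathbb Q$. Choose $k$ with $t/k\to0$, and with $k=o(\sqrt s)$ in case (a) and $k=o(s)$ in case (b). The bounds in Lemma 3.2 are concave in the entropy, so they can be averaged over $\omega$ using (A.8). We obtain random variables $V_d$ such that, for each $\theta$,

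$$
\mathbf E_{\mathbb Q}e^{i\theta\zeta\cdot G}=e^{-\theta^2/2}\,\mathbf Ee^{i\theta V_d}+o(1).\tag{A.9}
$$

In case (a), we also have $\mathbf E|V_d|\to0$.

We may replace $\zeta\cdot G$ by $W$ in (A.9), because

$$
\mathbf E_{\mathbb Q}|W-\zeta\cdot G|\le(\mathbf E\bar q^2)^{1/2}|\bar\alpha|\to0 .
$$

*Step 4: Identification of the limit.* Comparing (A.7) with (A.9) gives

$$
\mathbf Ee^{i\theta V_d}\to\Psi^{(r)}(i\theta/2)/\Psi^{(r)}(0).
$$

The limit is continuous, so Lévy's theorem shows that $V_d$ converges in law to some $V$. Let $\pi$ be $\Psi^{(r)}(0)$ times the law of $2V$. Then

$$
\Psi^{(r)}(iu)=\int e^{iu\lambda}\,d\pi(\lambda)\qquad\text{for all real }u .
$$

The left side is smooth, so $\pi$ has moments of all orders, and

$$
\int\lambda^j\,d\pi=\Psi^{(j+r)}(0)=\langle\psi,H_{j+r}\rangle_\gamma,\qquad j\ge0 .
$$

Property 3.1 gives $\psi\in\mathcal E_r$. In case (a), we have $V=0$, so $\psi\in\mathcal P_r$. This proves both lower bounds.

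*Step 5: Upper bound in (a).* Use the nonnegative constants if $r=0$, and the affine functions with nonnegative slopes if $r=1$. These sieves have size at most $d$, and they contain $f(a\cdot\xi)$ for every $f\in\mathcal P_r$ and $a\in\mathcal A_d$. Property 3.2(a), applied to $f-h$, gives the bound.

*Step 6: Upper bound in (b).* For $\lambda\ne0$, the function $f_{r,\lambda}$ differs from $\lambda^{-r}e_\lambda$ by a polynomial of degree less than $r$. Given $\epsilon>0$, continuity in $\lambda$ therefore provides a finite sum

$$
f=f_0+\sum_ic_i\,(\operatorname{sign}\lambda_i)^r\,e_{\lambda_i},\qquad c_i\ge0,\quad\lambda_i\ne0,
$$

where $f_0$ is a polynomial of degree less than $r$ and $\|f-h\|_\gamma\le\operatorname{dist}(h,\mathcal E_r)+\epsilon$.

Apply Lemma 3.3 to each $\lambda_i$, obtaining $\theta_i$ and $\mathcal S_i$. Each of the functions

$$
(\operatorname{sign}\lambda_i)^r\exp\Big(\theta_i\sum_{j\in S}\xi_j\Big),\qquad S\in\mathcal S_i,
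$$

has shape $r$. Form a sieve from their nonnegative combinations, together with unrestricted polynomials in $\mathbf x$ of total degree less than $r$. Its size is $e^{O(\sqrt d)}$, which is at most $R$ for large $d$.

If the accuracies in Lemma 3.3 are chosen small enough, this sieve approximates every $f(a\cdot\xi)$ within $\epsilon$. Property 3.2(a) then gives

$$
\limsup\Delta_d(h,R)^{1/2}\le\operatorname{dist}(h,\mathcal E_r)+2\epsilon .
$$

Letting $\epsilon\to0$ proves (b).

*Step 7: Proof of (c).* Choose $\epsilon_d\to0$ with $(1+2/\epsilon_d)^d\le R$. The set $\mathcal A_d$ contains an $\epsilon_d$-net with at most $R$ points. The nonnegative combinations of the corresponding functions $m_a$ form a sieve of size $R$. Its worst-case error tends to zero by Property 3.2(a).

Finally, let $r\le1$. The Bernstein polynomial with coefficients $m_a(\mathbf k/N)$ satisfies the restrictions of the full Bernstein sieve. It equals $\mathbf E\{h(W')\mid\mathbf X\}$, where

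$$
W'=\sqrt3\sum_ja_j(2K_j/N-1)
$$

and, given $\mathbf X$, the $K_j$ are independent binomial variables with parameters $N$ and $X_j$. Unconditionally, the variables $2K_j/N-1$ are independent, bounded and centered, so $W'$ has uniformly bounded exponential moments. Moreover, $\mathbf E(W'-a\cdot\xi)^2=2/N$. Jensen's inequality and Property 3.2(a) show that the error tends to zero, uniformly in $a\in\mathcal A_d$, whenever $N\to\infty$. $\square$
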